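# The Memory Cost of Simulating an Ideal Editor in Lifelong Model Editing

Claude

*Autonomous unpublished manuscript*

## Abstract

One route to lifelong model editing is to simulate an *ideal editor*, which sees all edits at once. For a linear layer with fixed keys, a running Gram matrix suffices. We determine what this route costs when the architecture and the ideal editor may be chosen freely. For $T$ edits with $\ell$-bit prompts and a vocabulary of size $V$, an ideal editor needs only about $T\log V$ editable bits. We prove that simulating **any** ideal editor that ignores the order of the edits and beats chance on every stream takes $\Omega(T\ell)$ bits, the order of a full replay buffer. This holds even for randomized, approximate simulators. If a fully reliable ideal editor may depend on the order, its size $P$ and the simulator's memory $M$ obey $PM=\Omega(T^2\ell)$. The least possible memory then drops to $T\sqrt\ell$, up to a factor $O(\sqrt{\log T})$. Finally, for long prompts, deterministic lifelong editing takes exactly $(0.3178\ldots+o(1))\,T\ell$ bits.

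## 1. Introduction

**Standard model editing** changes a model's answers on a batch of prompts. In **lifelong model editing** the requests arrive one at a time, and the editor must act on each using only what it has kept from the past.

Guo et al. (2025) proposed to connect the two through an **ideal editor**, which applies the whole stream to the initial model at once. Their method, SimIE, tracks a least-squares ideal editor by maintaining a Gram matrix of keys. The larger aim is that every advance in standard editing should carry over to the lifelong setting. Liu et al. (2026) pursue the same aim with another quadratic objective.

Both guarantees need the keys to stay fixed, which generally fails when several layers are edited. One may hope that a better summary of the past, a better ideal editor or a better architecture would remove this restriction. Lower bounds for a particular model class cannot settle that, because the designer may change the class. We therefore ask:

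*Is there any reliable ideal editor that can be simulated without, in effect, storing the edits?*

The answer is no if the ideal editor treats its examples as an unordered batch, and yes otherwise. Our contributions are as follows:

1. Every order-invariant ideal editor that beats chance in the worst case needs $\Omega(T\ell)$ bits to simulate. The simulator's state must carry this much information even about random prompts (Section 3).
2. Without order invariance, we prove a trade-off $PM=\Omega(T^2\ell)$ between model size and memory. We construct ideal editors that match it up to a logarithm (Section 4.1).
3. We find the exact leading term of the memory of deterministic lifelong editing, for every $T$ (Section 4.2).

*Table 1. Optimal bits per edit, for binary targets and long prompts.*

| Task | Bits per edit | Source |
|---|---|---|
| Standard editing | about $1$ | classical |
| Randomized lifelong editing, no ideal editor | $O(\log T)$ | classical |
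| Simulating an order-invariant ideal editor | $\Theta(\ell)$ | Theorem 3.5 |
| Simulating an unrestricted ideal editor | $\Omega(\sqrt\ell)$ and $O(\sqrt{\ell\log T})$ | Corollary 4.3 |
| Deterministic lifelong editing | $(0.3178\ldots+o(1))\,\ell$ | Theorem 4.4 |

## 2. Preliminaries

Logarithms and entropies are in base 2. Throughout, $T,V\ge2$ and $\Lambda:=\log(T\ell V)$.

**Models and edits.** Prompts lie in $\mathcal X=\{0,1\}^\ell$ and targets in $[V]$. A model is any map $f:\mathcal X\to\mathbb R^V$ from prompts to logits. Define

$$\|f-g\|:=\max_{x,y}|f(x)_y-g(x)_y|,\qquad \operatorname{mar}(f;x,y):=f(x)_y-\max_{y'\ne y}f(x)_{y'}.$$

The model *retains* the edit $(x,y)$ if $\operatorname{mar}(f;x,y)\ge1$. The value 1 only fixes the scale, and a hard classifier is represented by one-hot logits. Note that

$$|\operatorname{mar}(f;x,y)-\operatorname{mar}(g;x,y)|\le2\|f-g\|.\tag{1}$$

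**Streams.** A stream is a nonempty sequence of at most $T$ edits. An edit is *contradicted* if its prompt also occurs in the stream with another target. No editor is required to retain a contradicted edit.

**Lifelong model editing.** A lifelong editor with memory $M$ has a state in $\{0,1\}^M$ and a random seed, drawn from a finite set independently of the stream. Its next state is an arbitrary function of the state, the new edit, the time and the seed. Its current model is an arbitrary function of the state, the time and the seed. Thus $M$ counts edited weights and auxiliary storage together. Pre-trained weights, the seed and computation are free.

## 3. Simulating an Ideal Editor Is as Costly as Replay

Section 3.1 defines ideal editors in general. Section 3.2 states the lower bound, and Section 3.3 draws its consequences.

### 3.1. Ideal editors and their simulators

**Definition 3.1** (Ideal editor). An ideal editor is any map $\mathcal A$ from streams to models. Its *reliability* $\operatorname{Rel}(\mathcal A)$ is the minimum, over streams $D$, of the fraction of edits in $D$ that are contradicted or retained by $\mathcal A(D)$. It is *reliable* if $\operatorname{Rel}(\mathcal A)=1$. Its *size* $P$ is the logarithm of the number of distinct models it outputs.

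**Definition 3.2** (Simulation). A lifelong editor *$\epsilon$-simulates* $\mathcal A$ if, for each stream $D$, its model $\hat f$ after $D$ satisfies $\|\hat f-\mathcal A(D)\|\le\epsilon$ with probability at least $2/3$.

Sufficiently accurate approximation of the ideal weights, as in Theorem 3.6 of Guo et al. (2025), gives such closeness of logits. The following assumption expresses that the examples are used simultaneously.

**Assumption 3.3** (Order invariance). Permuting the edits of $D$ does not change $\mathcal A(D)$.

It holds for the ridge solution tracked by SimIE, for batch MEMIT with recomputed keys (Meng et al., 2023), and for full-batch fine-tuning. By a standard covering argument, it costs almost nothing in model size.

**Proposition 3.4.** *There is a reliable, order-invariant ideal editor of size $T\log V+O(\Lambda)$.*

### 3.2. The lower bound

**Theorem 3.5.** *For every integer $v\ge2$ and $\gamma\in(0,1)$ there are $c,C>0$ with the following property. Let $V\ge v$, $0<\epsilon\le1/16$, $\ell\ge C\log T$ and $T\ge C\ell^{16\epsilon}$. Let $\mathcal A$ satisfy Assumption 3.3 and $\operatorname{Rel}(\mathcal A)\ge1/v+\gamma$. Then every $\epsilon$-simulator of $\mathcal A$ has memory*

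$$M\ge c\,T\ell^{\,1-16\epsilon}.$$

*In particular, $M=\Omega(T\ell)$ when $\epsilon=O(1/\log\ell)$.*

*Moreover, for some target $y$, consider $\lfloor T/v\rfloor$ edits with target $y$ whose prompts each consist of an index and $\lceil\ell/2\rceil$ independent uniform bits. Given the seed, the resulting state has mutual information at least $cT\ell^{1-16\epsilon}$ with these prompts.*

The proof is in Appendix B. Storing the stream takes $O(T(\ell+\log V))$ bits, so the order $T\ell$ is optimal.

The idea is as follows. Draw $v$ lists of prompts from one distribution and give each list its own target. A model that beats chance on their union reveals something about one of the lists. By order invariance, that list could have come first, so the simulator's state after it must hold this information. One such experiment reveals only about one bit per prompt. We collect order $\ell$ bits per prompt by working at an extremal distribution, where every informative experiment would give a contradiction.

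### 3.3. Consequences for editing on multiple layers

Theorem 3.5 makes no assumption on depth, on the edited layers or on how keys change. Suppose a method tracks an order-invariant batch editor to accuracy $O(1/\log\ell)$ with $o(T\ell)$ bits. Then, as $T$ and $\ell/\log T$ grow, that batch editor has worst-case reliability at most $1/V+o(1)$.

**Cost analysis.** For keys of dimension $d_1$, the Gram matrix of SimIE is as large as $d_1$ keys, and its ideal editor is guaranteed to exist for at most $d_1$ independent keys. Theorem 3.5 shows that every worst-case reliable, order-invariant scheme has such a balance, even if its model is as small as in Proposition 3.4.

**Privacy.** Guo et al. (2025) observe that storing keys may expose more than storing their Gram matrix. By the last part of the theorem, no summary that simulates such an ideal editor can withhold more than a constant fraction of the information in the prompts.

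## 4. Beyond Order Invariance

Section 4.1 drops Assumption 3.3. Section 4.2 drops the ideal editor altogether, but forbids randomness.

### 4.1. Trade-off without Assumption 3.3

**Theorem 4.1.** *There are absolute constants $c,C>0$ such that the following holds for $0<\epsilon\le1/16$, $\ell\ge C\log T$ and $T\ge C\ell^{16\epsilon}$. If a reliable ideal editor of size $P$ has an $\epsilon$-simulator with memory $M$, then*

$$P\cdot M\ge c\,T^2\ell^{\,1-16\epsilon}.$$

A more compact standard editor is therefore more expensive to simulate. The next result matches this bound up to a factor $O(\log T)$ whenever $\Lambda\le m\le\sqrt{\ell\log T}$.

**Theorem 4.2.** *For every integer $1\le m\le\ell$, there is a reliable ideal editor of size $O(Tm+T\Lambda)$ that has a $0$-simulator with memory*

$$O\!\left(Tm+T\Lambda+\frac{T\ell\log T}{m}\right).$$

**Corollary 4.3.** *Let $T\ge C$, $\ell\ge C\log T$ and $\epsilon\le1/(64\log\ell)$, for a large absolute constant $C$. The least memory with which some reliable ideal editor can be $\epsilon$-simulated is $\Omega(T\sqrt\ell)$ and $O(T\sqrt{\ell\log T}+T\Lambda)$.*

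So Assumption 3.3 is essential in Theorem 3.5. Letting the ideal editor treat newer edits differently gives a quadratic saving in $\ell$, and no greater saving is possible.

### 4.2. Exact cost without randomness

A randomized editor that need not track any particular model can store short random fingerprints of the prompts. A deterministic editor cannot. Define

$$\kappa_T:=\max_{1\le N\le T}\ N\left(1-\left(1+\tfrac1N\right)^{-(T-N)}\right).$$

**Theorem 4.4.** *Let $2^\ell\ge T$. Let $M^*$ be the least memory of a deterministic lifelong editor that retains all uncontradicted edits of every stream. Then*

$$\kappa_T\,\ell-T\log T\ \le\ M^*\ \le\ \kappa_T\,\ell+O(T\Lambda).$$

*As $T\to\infty$, we have $\kappa_T/T\to1/w=0.3178\ldots$, where $w>1$ solves $w-\ln w=2$.*

For long prompts, the best deterministic editor of any architecture thus holds about $3.146$ times as many edits as a plain lookup table of the same size. Appendix C proves the results of this section.

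## 5. Conclusion

Tracking a worst-case reliable batch editor costs as much memory as replay, up to a constant, in every architecture. Order invariance is responsible for this cost. An ideal editor designed around the order of arrival can be tracked with about $\sqrt\ell$ bits per edit, provided the simulator is randomized.

## A. Additional discussions

### A.1. Related work

**Memory in continual learning.** Knoblauch et al. (2020) study the memory needed to track the feasible parameters of a given model. Quantitative bounds are known for linear prediction (Dagan et al., 2019), for specially constructed hypothesis classes (Chen et al., 2022), and for low-rank updates of linear models (Xu, 2026). Those results fix the model class. In ours, the designer chooses both the class and the ideal editor.

**Retrieval data structures.** Retaining edits without a locality requirement is the retrieval problem (Chazelle et al., 2004; Dietzfelbinger & Pagh, 2008). Its randomized incremental version was studied by Mortensen et al. (2005) and settled for polynomial universes by Kuszmaul et al. (2024). There the overhead is at most $O(\log\log T)$ bits per key. Theorem 4.4 treats the deterministic version, and we know of no earlier determination of its constant. Its construction borrows from Kuszmaul et al. the idea of shortening fingerprints over time while recording collisions separately. Both of our constructions use trees in the style of Morrison (1968). Tracking the keys compatible with a memory state is familiar from filter lower bounds (Lovett & Porat, 2010).

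**Pseudo-determinism.** An exact simulator is a pseudo-deterministic algorithm in the sense of Gat & Goldwasser (2011). Reusing one sketch on many continuations is an idea of Goldwasser et al. (2020). Lemma B.3 adapts it to approximate outputs, which are no longer canonical. Its entropy potential is related to correlation rounding (Raghavendra & Tan, 2012). Inequality (7) is an information-theoretic form of the filter bound of Carter et al. (1978).

### A.2. Limitations

Reliability here is a worst-case guarantee, with any seed of the *ideal editor* fixed before the stream is chosen. Simulation requires closeness on all prompts at once. Both conditions are needed in Theorem 3.5. If either is relaxed to a guarantee on random prompts, fingerprints reduce the memory to $O(T\log(TV))$.

Editors must also accept streams that contain some contradicted edits, as SimIE does. We do not prove Theorem 3.5 for editors defined only on streams of distinct prompts.

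We do not know whether the factor $\ell^{16\epsilon}$ or the gap $\sqrt{\log T}$ is necessary. Our constructions establish memory bounds and are not proposed as practical editors. Requiring locality or generalization as well would leave all the lower bounds valid.

## B. Further details on Section 3

### B.1. Proof of Proposition 3.4

There are at most $2(2^\ell V)^T$ streams. A uniformly random classifier $\mathcal X\to[V]$ fits all uncontradicted edits of a given stream with probability at least $V^{-T}$. By a union bound, some list of $\lceil V^T\ln(3(2^\ell V)^T)\rceil$ classifiers contains a fit for every stream. Let $\mathcal A$ output the first fit. □

### B.2. Extracting information from a simulator

Put $b=\lceil\ell/2\rceil$ and $U=\{0,1\}^b$, and let $n\le T$. Since $\ell\ge C\log T$, the pairs $(i,u)\in[n]\times U$ can be encoded as distinct prompts. For $x\in U^n$, let $D_y(x)$ be the sequence of edits $((i,x_i),y)$, $i\in[n]$.

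For a distribution $\pi$ on $U^n$ with marginals $\pi_i$, set

$$\operatorname{def}(\pi):=\sum_{i=1}^n\big(b-H(\pi_i)\big).$$

Call $u$ *heavy* for $i$ if $\pi_i(u)>2^{-b/2}$. Let $h_i$ be the $\pi_i$-mass of the heavy elements.

**Lemma B.1.** $\displaystyle\frac1n\sum_ih_i\le\frac{2\operatorname{def}(\pi)}{nb}+\frac2b.$

*Proof.* There are at most $2^{b/2}$ heavy elements, so $H(\pi_i)\le1+h_ib/2+(1-h_i)b$. Rearrange and average. □

Fix a channel that maps an input $X\in U^n$ to a random variable $S$ with finitely many values.

**Definition B.2** (Probe). An *$\eta$-probe* for $\pi$ is a map $G$ from $U^n$ to a metric space with metric $d$, together with a decoder $\hat G(S)$, such that:

- **(P1)** For every $x$, we have $\Pr[d(\hat G(S),G(x))\le\epsilon\mid X=x]\ge2/3$.
- **(P2)** If $X\sim\pi$ and $R$ is any random element of $G(U^n)$ with $d(R,G(X))<1/4$ almost surely, then $\sum_iI(X_i;R)\ge\eta n$.

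**Lemma B.3.** *Let $0<\epsilon\le1/16$ and $0<\eta\le1$. Put $\alpha=\frac12(\eta/4b)^{16\epsilon}$, and assume $n\ge4/(\alpha\eta)$. If every $\pi$ with $\operatorname{def}(\pi)\le\Delta$ has an $\eta$-probe, then $I(X;S)\ge\alpha\Delta/2$ for uniform $X$.*

*Proof.* For $X\sim\pi$, define

$$\Psi(\pi):=\alpha H(X)-\frac\alpha2\sum_iH(X_i)-I(X;S).$$

This function is continuous on a simplex, so it has a maximizer $\pi$. We claim that $\operatorname{def}(\pi)>\Delta$. The lemma follows from the claim, because subadditivity of entropy gives

$$\frac\alpha2nb-I_{\rm unif}(X;S)=\Psi({\rm unif})\le\Psi(\pi)\le\frac\alpha2\sum_iH(\pi_i)<\frac\alpha2(nb-\Delta).$$

Suppose the claim fails, and take a probe for $\pi$. Write $G=G(X)$ and $\hat G=\hat G(S)$, and let $\mathcal B(g,r)$ denote a closed ball. Define

$$\rho(r):=\min_\nu\ \mathbb E\log\frac1{\nu(\mathcal B(G,r))},$$

where $\nu$ ranges over distributions on the finite set $G(U^n)$. Then $\rho\ge0$ and $\rho(0)\le nb$.

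Fix $r<1/4$ and a minimizer $\nu$. Given $X$, draw $R$ from $\nu$ conditioned on $\mathcal B(G,r)$, independently of $S$. Then

$$I(X;R)\le\mathbb E\,\mathrm{KL}(P_{R|X}\,\|\,\nu)=\rho(r),\qquad\sum_iI(X_i;R)\ge\eta n,\tag{2}$$

where the second bound is (P2).

Next we bound $I(R;S)$. Let $\nu'$ be the distribution of $R$, and put

$$\phi(S,R):=\log\left(1+\frac{\mathbf 1\{R\in\mathcal B(\hat G,r+\epsilon)\}}{\nu'(\mathcal B(\hat G,r+\epsilon))}\right)\ge0,$$

with $0/0=0$. Under the product of the marginals of $S$ and $R$, we have $\mathbb E\,2^\phi\le2$. The variational formula for relative entropy therefore gives $I(R;S)\ge\mathbb E\phi-1$.

When $d(\hat G,G)\le\epsilon$, we have $R\in\mathcal B(\hat G,r+\epsilon)\subseteq\mathcal B(G,r+2\epsilon)$. Hence $\phi\ge-\log\nu'(\mathcal B(G,r+2\epsilon))$ on this event. The right side depends only on $X$, so (P1) yields

$$I(R;S)\ge\tfrac23\,\rho(r+2\epsilon)-1.\tag{3}$$

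Conditioning on $R$ changes the distribution of $X$ but not the channel. Also, $I(X;S)=I(R;S)+I(X;S\mid R)$. By maximality of $\pi$,

$$0\ge\mathbb E\,\Psi(P_{X|R})-\Psi(\pi)=-\alpha I(X;R)+\frac\alpha2\sum_iI(X_i;R)+I(R;S).$$

Inserting (2), (3) and $\alpha\eta n\ge4$, we obtain

$$\rho(r)\ge\frac{\eta n}4+\frac2{3\alpha}\,\rho(r+2\epsilon)\qquad(0\le r<1/4).\tag{4}$$

Let $J=\lceil1/(8\epsilon)\rceil-1$. Then $2J\epsilon<1/4$ and $J\ge1/(16\epsilon)$. Applying (4) at $r=0,2\epsilon,\dots,2J\epsilon$ gives

$$\rho(0)\ge\left(\frac2{3\alpha}\right)^J\frac{\eta n}4>\frac{4b}\eta\cdot\frac{\eta n}4=nb.$$

This is a contradiction. □

### B.3. Proof of Theorem 3.5

Set $n=\lfloor T/v\rfloor$, $\eta=\gamma^2/2$ and $\Delta=\gamma nb/8$. For each $y\in[v]$, run the simulator on $D_y(X)$ with an independent seed. Let $S_y$ consist of that seed and the resulting state. Our channel is $S=(S_1,\dots,S_v)$. We show that every $\pi$ with $\operatorname{def}(\pi)\le\Delta$ has an $\eta$-probe.

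**Candidate probes.** Write

$$F(x^1,\dots,x^v):=\mathcal A\big(D_1(x^1),\dots,D_v(x^v)\big).$$

Fix $y$ and all arguments except $x^y$, and let $G$ be $F$ as a function of $x^y$. To decode, resume the run $S_y$ and feed it the other $v-1$ sequences. By Assumption 3.3, the ideal model for this reordered stream is still $F$. So every candidate satisfies (P1).

Suppose every candidate violates (P2). Draw $X^1,\dots,X^v$ independently from $\pi$, and abbreviate $F=F(X^1,\dots,X^v)$. Let $X^{-y}$ denote all lists except $X^y$. For each $y$, use a violating variable for the candidate determined by $X^{-y}$. This gives random models $R^y$ with

$$\|R^y-F\|<\tfrac14,\qquad\sum_iI(X_i^y;R^y\mid X^{-y})<\eta n.\tag{5}$$

**Comparison with chance.** Define

$$B_{iy}:=\{u\in U:\operatorname{mar}(R^y;(i,u),y)>\tfrac12\},$$

and put $p_{iy}=\Pr[X_i^y\in B_{iy}]$ and $q_{iy}=\mathbb E\,\pi_i(B_{iy})$.

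By (1), $F$ has positive margin for $y$ throughout $B_{iy}$. For fixed $i$, these sets are therefore disjoint, and the average of $q_{iy}$ over $(i,y)$ is at most $1/v$.

Again by (1), $X_i^y\in B_{iy}$ whenever $F$ retains the corresponding edit. That edit is contradicted only if $X_i^y=X_i^{y'}$ for some $y'\ne y$, which has probability at most $h_i+v2^{-b/2}$. By Lemma B.1, the expected fraction of contradicted edits is at most

$$\frac\gamma4+\frac2b+v2^{-b/2}\le\frac\gamma2$$

when $C$ is large. Since $\operatorname{Rel}(\mathcal A)\ge1/v+\gamma$, the average of $p_{iy}$ is at least $1/v+\gamma/2$.

The event $\{X_i^y\in B_{iy}\}$ has probability $p_{iy}$ under the joint distribution of $X_i^y$ and $(R^y,X^{-y})$. It has probability $q_{iy}$ under the product of their marginals. As $X_i^y$ is independent of $X^{-y}$, Pinsker's and Jensen's inequalities give

$$\frac1{nv}\sum_{i,y}I(X_i^y;R^y\mid X^{-y})\ge\frac2{nv}\sum_{i,y}(p_{iy}-q_{iy})^2\ge\frac{\gamma^2}2=\eta.$$

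This contradicts (5), so some candidate is a probe.

**The memory bound.** We have $\alpha\ge\eta\,\ell^{-16\epsilon}/8$, so $n\ge4/(\alpha\eta)$ for large $C$. The $S_y$ are independent given $X$. For uniform $X$, Lemma B.3 gives

$$\sum_yI(X;S_y)\ge I(X;S)\ge\frac{\alpha\gamma nb}{16}.$$

Hence $I(X;S_y)\ge cT\ell^{1-16\epsilon}$ for some $y$. The seed is independent of $X$, so $I(X;S_y)$ is the information in the state given the seed. It is at most $M$. □

## C. Proofs of theorems in Section 4

### C.1. Proof of Theorem 4.1

**Lemma C.1.** *Suppose $\mathcal A$ has an $\epsilon$-simulator with memory $M$. If $K$ streams of the same length have ideal models at pairwise distances greater than $2\epsilon$, then $K\le\frac32\,2^M$.*

*Proof.* Some seed succeeds on at least $2K/3$ of the streams, and these must end in distinct states. □

Apply this to the $2^T$ binary labelings of $T$ distinct prompts. For a reliable ideal editor, their models are at distance at least 1 by (1). Thus

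$$P\ge T,\qquad M\ge T-1.\tag{6}$$

Now use the notation of Appendix B.2, with $n=\lfloor T/2\rfloor$ and $m=P/n\ge1$. We may assume $b\ge40$. If $m>b/40$, the theorem follows from (6). So assume $m\le b/40$.

Put $Q=\lceil3\cdot2^{10m}\rceil$, and note that $(Q+1)2^{-b/2}\le1/10$. Let $k=O(m)$ be the least odd integer with $k\ge18\ln(3Q)$. The channel $S$ consists of the seeds and states of $k$ independent runs on $D_1(X)$. We construct a $\frac12$-probe for every $\pi$ with $\operatorname{def}(\pi)\le nb/40$.

**A small model changes many answers at once.** Write $F(x,z)=\mathcal A(D_1(x),D_2(z))$. Fix $x$, and let $Z\sim\pi_1\otimes\dots\otimes\pi_n$. Define

$$w_i(x,u):=\Pr\big[F(x,Z)\text{ retains }((i,u),2)\big].$$

Conditioned on $Z_i=u\ne x_i$, this event is certain, by reliability. The coordinates of $Z$ are independent, so

$$\sum_i\sum_{u\ne x_i}\pi_i(u)\log\frac1{w_i(x,u)}\le\sum_iI(Z_i;F(x,Z))\le H(F(x,Z))\le mn.\tag{7}$$

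Independently draw $X\sim\pi$, copies $Z^1,\dots,Z^Q$ of $Z$, and a pair $(i,u)$ with $i$ uniform and $u\sim\pi_i$. Each of the following events has probability at most $1/10$:

1. $u$ is heavy, by Lemma B.1.
2. $u$ is not heavy and belongs to $\{X_i,Z_i^1,\dots,Z_i^Q\}$, by the bound on $Q$.
3. $u\ne X_i$ and $w_i(X,u)<2^{-10m}$, by (7) and Markov's inequality.
4. $w_i(X,u)\ge2^{-10m}$ but no $F(X,Z^j)$ retains $((i,u),2)$, since $e^{-3}<1/10$.

We can therefore fix $z^1,\dots,z^Q$ such that

$$\Pr\big[u\notin\{z_i^1,\dots,z_i^Q\}\text{ and some }F(X,z^j)\text{ retains }((i,u),2)\big]\ge\tfrac12.\tag{8}$$

**The probe.** Let $G(x)=(F(x,z^j))_{j\le Q}$, with the maximum of the $Q$ distances as metric. To decode the $j$-th model, continue all $k$ runs on $D_2(z^j)$ and take the median of each logit. By Hoeffding's inequality, the result is within $\epsilon$ of $F(x,z^j)$ except with probability $e^{-k/18}\le1/(3Q)$. A union bound gives (P1).

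For (P2), let $R=(R^j)_{j\le Q}$ be at distance less than $1/4$ from $G(X)$. Define

$$B_i:=\big\{u\notin\{z_i^1,\dots,z_i^Q\}:\operatorname{mar}(R^j;(i,u),2)>0\text{ for some }j\big\}.$$

If $X_i$ differs from all the $z_i^j$, then every $F(X,z^j)$ retains $((i,X_i),1)$. By (1), it follows that $X_i\notin B_i$ always. On the other hand, (1) and (8) show that $\mathbb E\,\pi_i(B_i)$ is at least $1/2$ on average over $i$. Pinsker's and Jensen's inequalities give

$$\sum_iI(X_i;R)\ge2\sum_i\big(\mathbb E\,\pi_i(B_i)\big)^2\ge\frac n2.$$

Lemma B.3 now applies with $\eta=1/2$ and $\alpha\ge\ell^{-16\epsilon}/16$. It gives $kM\ge I(X;S)\ge\alpha nb/80$. Since $k=O(P/n)$, the theorem follows. □

### C.2. Proofs of Theorem 4.2 and Corollary 4.3

*Proof of Theorem 4.2.* Cut each prompt into $\lceil\ell/m\rceil$ blocks of at most $m$ bits. The ideal editor builds a decision tree. Each leaf has a target and an *owner*, which is a prompt. Owners are not part of the model. The first edit creates a single leaf.

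For each later edit $(x,y)$, route $x$ to a leaf, with owner $x'$.

- If $x=x'$, change the leaf's target to $y$.
- Otherwise, let $j$ be the first block in which $x$ and $x'$ differ. Insert a test of whether the input's $j$-th block equals that of $x$. Inputs that pass go to a new leaf with owner $x$ and target $y$. The others go to the old leaf.

By induction, every prompt seen so far reaches a leaf that it owns, and this leaf carries its latest target. The ideal editor is therefore reliable. Its tree is described by $O(T(m+\Lambda))$ bits.

The simulator's seed is a uniformly random function from blocks to $[3T]$. It stores the tree and the hash of every block of every owner. It follows the same rule, comparing hashes in place of blocks. The string in a new test comes from the current prompt, so it is available exactly.

Equal blocks have equal hashes. The simulator can thus deviate only if, in one of the ideal editor's comparisons, the first differing blocks have equal hashes. There are fewer than $T$ comparisons, all determined by the stream. The failure probability is at most $1/3$. □

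*Proof of Corollary 4.3.* For the upper bound, take $m=\lceil\sqrt{\ell\log T}\rceil$.

For the lower bound, we may take $\epsilon=1/(64\log\ell)$. For each stream length, choose a maximal set of ideal models at pairwise distances greater than $2\epsilon$. Replace each output of $\mathcal A$ by a chosen model within $2\epsilon$ of it, and divide its logits by $1-4\epsilon$.

The new ideal editor is reliable by (1). By Lemma C.1 and (6), its size is at most $M+\log(3T/2)=O(M)$. The rescaled simulator tracks it within $3\epsilon/(1-4\epsilon)\le4\epsilon$. Since $\ell^{64\epsilon}=2$, Theorem 4.1 gives $M^2=\Omega(T^2\ell)$. □

### C.3. Proof of Theorem 4.4

**Lower bound.** Fix $1\le N<T$. First give the editor a list $X$ of $N$ independent uniform prompts, all with target 1. Then give it prompts $s_1,\dots,s_{T-N}$ with target 2, chosen as follows.

Let $\theta_j$ be the state after $N+j$ edits. Let $Z_j$ be the set of prompts that occur, with target 1 only, in some stream of length $N+j$ leading to $\theta_j$. This set is a function of $\theta_j$. Draw $s_{j+1}$ uniformly from $Z_j\setminus X$. If that set is empty, use the first prompt outside $X$. No edit in this process is contradicted, so every entry of $X$ lies in $Z_j$.

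Put $E_j=H(s_1,\dots,s_j\mid X)$. Since $|Z_j|\le T\max\{1,|Z_j\setminus X|\}$,

$$E_{j+1}-E_j\ge\mathbb E\log|Z_j|-\log T.\tag{9}$$

We claim that $H(s_1,\dots,s_j\mid X,\theta_j)\le j\log T$. Fix $i\le j$, and suppose $X$, $s_1,\dots,s_{i-1}$ and $\theta_j$ are known. Then $Z_{i-1}$ is known. Either $s_i$ is determined by $X$, or it is an element of $Z_{i-1}$ at which the model of $\theta_j$ predicts 2.

Take any $u\in Z_{i-1}\setminus\{s_i,\dots,s_j\}$. Append the edits $(s_i,2),\dots,(s_j,2)$ to a stream witnessing $u\in Z_{i-1}$. The editor ends in state $\theta_j$, and $(u,1)$ is uncontradicted, so the model predicts 1 at $u$. At most $T$ candidates for $s_i$ remain, which proves the claim.

Consequently $H(\theta_j\mid X)\ge E_j-j\log T$, and

$$\begin{aligned}N\,\mathbb E\log|Z_j|\ \ge\ H(X\mid\theta_j)&=H(X)+H(\theta_j\mid X)-H(\theta_j)\\&\ge N\ell+E_j-j\log T-M.\end{aligned}\tag{10}$$

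Let $Y_j=N\ell+E_j-M-T\log T$. Since $j+N\le T$, inequalities (9) and (10) give $Y_{j+1}\ge(1+1/N)Y_j$. Inequality (10) also gives $Y_{T-N}\le N\ell$. Hence

$$N\ell-M-T\log T=Y_0\le N\ell\left(1+\tfrac1N\right)^{-(T-N)}.$$

Maximizing over $N$ proves the lower bound.

**Upper bound.** Let $B=\lceil\kappa_T(\ell+1)\rceil$. The editor keeps a decision tree and a list of $N$ prefixes of a common length $L$. Each leaf has a target and a pointer to a list entry equal to the first $L$ bits of its owner. The first edit creates one leaf and one entry.

For a later edit $(x,y)$, route $x$ to a leaf and compare it with that leaf's prefix.

- If they differ in some bit, split the leaf by testing that bit. Add the prefix of $x$ to the list.
- If they agree, split the leaf by testing whether the input's last $\ell-L$ bits equal those of $x$. The new leaf shares the old pointer.

In both cases the new leaf has owner $x$ and target $y$. The previous owner moves to the new leaf only if it equals $x$. So every prompt seen so far reaches a leaf that it owns, carrying its latest target.

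Let $E$ be the total length of the strings in the suffix tests. After each edit, truncate all prefixes to length

$$L=\min\{\ell,\lfloor(B-E)/N\rfloor\}.$$

As long as $E\le B$, this length never increases, and $NL+E\le B$. Everything else takes $O(T\Lambda)$ bits. It remains to prove $E\le B$.

Suppose this fails, and let $N_*$ be the list length at the first failure. At most $T-N_*$ suffix tests have been created by then. Put $Y=N_*(\ell+1)-B+E$, and let $Y_0$ be its value at $E=0$. With $E$ and $Y$ evaluated just before its creation, each suffix test has length

$$\ell-L\le\max\left\{0,\ \ell+1-\frac{B-E}{N_*}\right\}=\max\left\{0,\frac Y{N_*}\right\}.$$

If $Y_0\le0$, then $E$ stays zero. Otherwise, by the definition of $\kappa_T$,

$$Y\le Y_0\left(1+\tfrac1{N_*}\right)^{T-N_*}\le N_*(\ell+1).$$

In both cases $E\le B$, a contradiction.

**The constant.** Writing $N=T/a$ shows that $\kappa_T/T\to\max_{a\ge1}(1-e^{1-a})/a$. The maximizer satisfies $(a+1)e^{1-a}=1$, and the maximum is $1/(a+1)$. With $w=a+1$, this equation becomes $w-\ln w=2$. □
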